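\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\PW}{\mathrm{PW}}

\title[Weights for the optimal Poincar\'e inequality]{Which weights satisfy the optimal Poincar\'e inequality on convex domains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Log-concave weights satisfy the $L^p$ Poincar\'e inequality with constant $d/\pi_p$ on every convex set of diameter $d$. We prove that no other positive continuous weight does so for all $p$. For a single $p$ the relevant condition is the convexity of $\omega^{-1/\alpha}$, and we compute the critical exponent $\alpha_p$. Convexity with $\alpha=\alpha_p$ is necessary, and this is sharp for every $p$ and in every dimension. Convexity with $\alpha=\alpha_p+1$ is always sufficient. The necessary condition is itself sufficient for $p=2$ and for $p\ge100$, but not for $p$ close to $1$.
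\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$ be a convex body of diameter $d(K)$, let $p>1$, and let $\omega$ be a \emph{weight}, by which we mean a positive continuous function. We denote by $C_{K,p,\omega}$ the least constant for which the Poincar\'e inequality
\begin{equation}\label{poinc}
\inf_{t\in\R}\|u-t\|_{L^p_\omega(K)}\le C_{K,p,\omega}\|Du\|_{L^p_\omega(K)}
\end{equation}
holds for all Lipschitz functions $u$. Ferone, Nitsch and Trombetti \cite{FNT} proved that, when $\omega$ is log-concave,
\begin{equation}\label{PW}
C_{K,p,\omega}\le\frac{d(K)}{\pi_p},\qquad \pi_p=2\pi\frac{(p-1)^{1/p}}{p\sin(\pi/p)}.
\end{equation}
Equality holds for a constant weight on a segment. The unweighted estimate goes back to Payne and Weinberger \cite{PW} for $p=2$ (see also \cite{Be}), and to \cite{AD,ENT,V} for the other exponents. Later work has given anisotropic and quantitative forms of \eqref{PW}, for log-concave or power-concave weights \cite{DGP,ABF}.

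In this paper we ask which weights actually satisfy \eqref{PW}. Given an open convex set $\Omega\subseteq\R^n$, let $\PW_p(\Omega)$ be the class of weights on $\Omega$ for which \eqref{PW} holds on every convex body $K\subset\Omega$. If $\Omega$ is bounded, the inequality on $\Omega$ itself then follows by exhaustion. The answer involves the numbers
\begin{equation}\label{beta}
\beta_p=p+\sum_{j=1}^\infty\frac{2p(p-1)(p-2)}{(jp+1)(jp+p-2)(jp+2p-2)},\qquad \alpha_p=n-1+\beta_p .
\end{equation}
For instance $\beta_2=2$, $\beta_3\approx3.154$ and $\beta_4\approx4.233$. The difference $\beta_p-p$ tends to $-1/2$ as $p\to1$ and to $1/2$ as $p\to\infty$.

\begin{theorem}[Main Theorem]\label{main}
Let $p>1$ and let $\omega$ be a weight on an open convex set $\Omega\subseteq\R^n$.
\begin{itemize}
\item[(a)] If $\omega\in\PW_p(\Omega)$, then $\omega^{-1/\alpha_p}$ is convex.
\item[(b)] If $\omega^{-1/(\alpha_p+1)}$ is convex, then $\omega\in\PW_p(\Omega)$. If $p=2$ or $p\ge100$, then
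\[
\omega\in\PW_p(\Omega)\quad\Longleftrightarrow\quad\omega^{-1/\alpha_p}\ \text{is convex}.
\]
\item[(c)] If $\omega\in C^2(\Omega)$ and $\omega^{-1/\alpha}$ is convex for some $\alpha>\alpha_p$, then each point of $\Omega$ is the center of a ball $U$ such that $\omega\in\PW_p(U)$.
\item[(d)] If $p$ is close enough to $1$, then $x_1^{-\alpha_p}\notin\PW_p(\{x_1>0\})$, so the converse of {\rm(a)} fails.
\end{itemize}
\end{theorem}

Part (c), applied to $x_1^{-\alpha}$, shows that for no $p$ and no $n$ can $\alpha_p$ be replaced in (a) by a larger number. We do not decide the converse of (a) for the values of $p$ not covered by (b) and (d). We expect it to hold exactly when $p\ge2$.

The convexity of $\omega^{-1/\alpha}$ becomes more restrictive as $\alpha$ grows, and it holds for all $\alpha>0$ when $\omega$ is log-concave. Thus (b) extends the theorem of \cite{FNT}, for every $p$ and with the same constant, to a strictly larger class. For example, the heavy-tailed weight $(1+|x|^2)^{-\alpha/2}$ belongs to $\PW_p(\R^n)$ if $\alpha\ge\alpha_p+1$, and does not if $\alpha<\alpha_p$. On the other hand, $\alpha(\omega^{-1/\alpha}-1)\to-\log\omega$ as $\alpha\to\infty$, so (a) gives a converse of that theorem.

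\begin{corollary}
A weight on $\Omega$ is log-concave if and only if it belongs to $\PW_p(\Omega)$ for all $p>1$, and if and only if it does so for an unbounded set of exponents $p$.
\end{corollary}

Weights with $\omega^{-1/\alpha}$ convex, $\alpha\ge n$, are the densities of Borell's convex measures \cite{Bo}. They satisfy the curvature-dimension condition $CD(0,N)$ with $N=n-\alpha$, and their isoperimetry is studied in \cite{CDV,Mi}. The closest earlier result is due to Calderon \cite[Theorem 1.1.5]{Ca}, who showed that for $p=2$ the bound \eqref{PW} persists under $CD(0,N)$ for $N\le-1$, and not for $-1<N\le0$. The sufficiency in (b) for $p=2$ is therefore his. The case $p\ne2$, $N\le0$ is left open in \cite{Ca}. We know of no earlier result in the direction of (a).

As in \cite{PW,FNT}, the core of the proof is one-dimensional.

\begin{proposition}\label{oned}
Let $p>1$ and let $f$ be a weight on an open interval $I$.
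\begin{itemize}
\item[(a)] If $f\in\PW_p(I)$, then $f^{-1/\beta_p}$ is convex.
\item[(b)] Let $\beta=\beta_p+1$, or let $\beta=\beta_p$ and $p\in\{2\}\cup[100,\infty)$. If $f^{-1/\beta}$ is convex, then $f\in\PW_p(I)$.
\item[(c)] For every $\beta>\beta_p$ there is $\varepsilon=\varepsilon(p,\beta)>0$ with the following property. If $f\in C^2(I)$, $f^{-1/\beta}$ is convex and $|J|^2(\log f)''\le\varepsilon$ on a compact interval $J\subset I$, then $C_{J,p,f}\le|J|/\pi_p$.
\item[(d)] If $p$ is close enough to $1$, then $x^{-\beta_p}\notin\PW_p((0,\infty))$.
\end{itemize}
\end{proposition}

We use a Pr\"ufer angle, as in \cite{V}, and two ideas from \cite{ENT,FNT}. The first is to compare the weight with a model tangent to it at the zero of the eigenfunction. The second is to pair opposite values of the Riccati variable. The models in \cite{FNT} are exponentials, whose Riccati equation is autonomous and is solved by a quadrature. Our models are the powers $x^{-\beta}$, and the quadrature is replaced by the identity \eqref{key}.

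Section \ref{sec1d} contains the proof of Proposition \ref{oned}. In Section \ref{secnd} we deduce Theorem \ref{main} by localization.

\section{Proof of Proposition \ref{oned}}\label{sec1d}

We write $\nu=1/p$ and
\[
a=\int_0^\infty\frac{dv}{1+v^p}=\frac{\pi\nu}{\sin\pi\nu},\qquad\text{so that}\qquad\pi_p=2a(p-1)^{1/p}.
\]
Define $v$, $w$, $s$ as functions of $\theta\in(-a,a)$ by
\[
\theta=\int_0^v\frac{dy}{1+|y|^p},\qquad w=\frac1{1+|v|^p},\qquad s=vw .
\]
Then $d\theta=w\,dv$ and
\begin{equation}\label{sprime}
s'(\theta)=1-p(1-w).
\end{equation}
Hence $s$ extends to an odd $C^1$ function on $[-a,a]$. It is concave on $[0,a]$, vanishes at $0$ and $a$, and satisfies $0<s<\min\{1,\theta\}$ in between. We set
\[
A=\int_0^a\theta s\,d\theta,\qquad B=\int_0^as^2\,d\theta=\int_0^\infty\frac{v^2\,dv}{(1+v^p)^3},
\]
and note that $A>B$.

\begin{lemma}\label{lbeta}
We have $\beta_p=(p-1)A/B$, and $\beta_p-p$ lies between $0$ and $\frac{p-2}{p+1}$.
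\end{lemma}

\begin{proof}
The substitution $y=tv$ in the definition of $\theta$ gives
\[
A=\int_0^1\int_0^\infty\frac{v^2\,dv\,dt}{(1+t^pv^p)(1+v^p)^2}
=\int_0^1\frac2{(1-t^p)^2}\int_{t^p}^1\int_0^\infty\frac{(\kappa-t^p)\,v^2}{(1+\kappa v^p)^3}\,dv\,d\kappa\,dt .
\]
The innermost integral equals $(\kappa-t^p)\kappa^{-3\nu}B$. Expanding $(1-t^p)^{-2}$, we find
\begin{align*}
(p-1)\frac AB&=2(p-1)\sum_{j\ge0}(j+1)\int_0^1\kappa^{-3\nu}\int_0^{\kappa^\nu}t^{pj}(\kappa-t^p)\,dt\,d\kappa\\
&=\sum_{j\ge0}\frac{(2-2\nu)(j+1)}{j+2-2\nu}\left(\frac1{j+\nu}-\frac1{j+1+\nu}\right).
\end{align*}
Summation by parts turns this into
\begin{equation}\label{series}
p+\sum_{j\ge1}\frac{1-2\nu}{j+\nu}\cdot\frac{2-2\nu}{(j+1-2\nu)(j+2-2\nu)},
\end{equation}
which is \eqref{beta}. The second factors in \eqref{series} are positive and add up to $1$, and this proves the last claim.
\end{proof}

For a $C^1$ weight $f$ we put $k=f'/((p-1)f)$. Given $\lambda>0$, a \emph{$\lambda$-transit} on a compact interval is a solution of
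\begin{equation}\label{phase}
\theta'(x)=\lambda+k(x)\,s(\theta(x))
\end{equation}
which equals $-a$ at the left endpoint, equals $a$ at the right endpoint, and has $|\theta|<a$ in between. A transit has exactly one zero, because $\theta'=\lambda$ at every zero.

\begin{lemma}\label{ltransit}
Let $f$ be a $C^1$ weight on a compact interval $J$.
\begin{itemize}
\item[(i)] If there is a $\lambda$-transit on $J$, then $C_{J,p,f}\ge2a/(\lambda\pi_p)$.
\item[(ii)] If $C_{J,p,f}=2a/(\lambda\pi_p)$, then there is a $\lambda$-transit on a subinterval of $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $(\lambda\pi_p/2a)^p=(p-1)\lambda^p$, and consider the equation
\begin{equation}\label{EL}
(f|u'|^{p-2}u')'+(p-1)\lambda^pf|u|^{p-2}u=0 .
\end{equation}
For a nontrivial solution, $E=|u'|^p+\lambda^p|u|^p$ satisfies $E'=-pk|u'|^p$. Hence $E$ is bounded and bounded away from zero. Where $u'\ne0$, the function $v=\lambda u/u'$ solves
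\begin{equation}\label{riccati}
v'=\lambda(1+|v|^p)+kv,
\end{equation}
which is \eqref{phase} written in the variable $v$.

(i) Let $v$ correspond to the transit, and put $\psi=\exp\left(-\int(k+\lambda|v|^{p-2}v)\,dx\right)$ and $u=v\psi/\lambda$. Then $u'=\psi$, $u$ solves \eqref{EL}, and $|u'|^p=wE$ tends to zero at both endpoints. Testing \eqref{EL} with $1$ shows that $t=0$ is optimal in \eqref{poinc}. Testing it with $u$ gives the claim.

(ii) By compactness there is a nonconstant extremal $u\in W^{1,p}(J)$, and we may assume $\int|u|^{p-2}uf=0$. For smooth $\varphi$ and $\delta\in\R$, convexity gives
\[
\inf_t\int|u+\delta\varphi-t|^pf\ge\int|u|^pf+p\delta\int|u|^{p-2}u\varphi f .
\]
Combining this with \eqref{poinc} and differentiating at $\delta=0$, we see that $u$ is a $C^1$ solution of \eqref{EL} with $u'=0$ on $\partial J$. It has a zero, at which $u'\ne0$ since $E>0$. On the component of $\{u'\neq0\}$ containing this zero, $v$ runs from $-\infty$ to $+\infty$.
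\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm(a)}]
Assume first that $f$ is smooth, and fix $x_0\in I$. For large $\lambda$ the solution of \eqref{phase} vanishing at $x_0$ is a transit on an interval $J_\lambda\subset I$, with inverse $x(\theta)=x_0+\theta/\lambda+O(\lambda^{-2})$. Since $s$ is odd,
\[
\lambda|J_\lambda|=\int_{-a}^a\frac{d\theta}{1+k(x(\theta))s(\theta)/\lambda}=2a+\frac2{\lambda^2}\left(Bk(x_0)^2-Ak'(x_0)\right)+O(\lambda^{-3}).
\]
The hypothesis and Lemma \ref{ltransit}(i) give $\lambda|J_\lambda|\ge2a$. Thus $k^2-ck'\ge0$ with $c=A/B$. If $\phi=f^{-1/\beta_p}$, then $k=-c\phi'/\phi$ and $k^2-ck'=c^2\phi''/\phi$. So $\phi$ is convex.

For continuous $f$ we use duality. Let $q=p/(p-1)$ and $g=f^{1-q}$. Consider the supremum of $\int_Ju'W=-\int_JuW'$ over $u\in W^{1,p}(J)$ and $W\in W_0^{1,q}(J)$ with $\|u'\|_{L^p_f}\le1$ and $\|W'\|_{L^q_g}\le1$. Maximizing first in $W$ gives $C_{J,p,f}$. Maximizing first in $u$ gives the best constant $C$ in
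\[
\int_J|W|^qg\le C^q\int_J|W'|^qg,\qquad W\in W_0^{1,q}(J).
\]
This inequality is linear in $g$, and the constant $|J|/\pi_p$ is translation invariant. Therefore, if $g_\delta$ is a mollification of $g$, then $g_\delta^{1-p}$ belongs to $\PW_p$ on the interval where it is defined. By the smooth case $g_\delta^{(p-1)/\beta_p}$ is convex, and we let $\delta\to0$.
\end{proof}

We turn to the model weights $x^{-\beta}$. From now on $\beta\ge\beta_p$, and we write
\[
c=\frac\beta{p-1}>1,\quad\sigma=cs,\quad F=\theta-\sigma,\quad z(\theta)=\int_0^\theta\sigma,\quad\bar z(\theta)=\int_\theta^a\sigma .
\]
On $[0,a]$ the function $F$ is convex, with $F(0)=0$, $F'(0)<0$ and $F(a)=a$. So it is negative on an interval $(0,\theta_1)$ and positive on $(\theta_1,a]$. By Lemma \ref{lbeta},
\begin{equation}\label{Delta}
\Delta:=-\int_0^aF\sigma\,d\theta=\frac{\beta(\beta-\beta_p)}{(p-1)^2}\,B\ge0 .
\end{equation}

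For $x_0>0$ let $x_\pm(\theta)$ solve
\[
x_\pm'=\pm\frac{x_\pm}{X_\pm}=\pm1+\frac\sigma{X_\pm},\qquad X_\pm=x_\pm\mp\sigma,\qquad x_\pm(0)=x_0 .
\]
Both solutions exist on $[0,a)$. Indeed $x_+\ge x_0$, so $X_+'=F'+\sigma/X_+$ is positive whenever $X_+$ is small, and $X_+$ stays away from zero. Also $x_->0$ by uniqueness, and $|x_-'|\le1$. The solutions extend continuously to $\theta=a$, and we put
\[
R=x_+(a),\qquad r=x_-(a)\ge0,\qquad L(x_0)=R-r .
\]
The function $\bar\theta$ defined on $(r,R]$ by $\bar\theta(x_\pm(\theta))=\pm\theta$ solves $\bar\theta'=1-\sigma(\bar\theta)/x$. If $r>0$, it is a $1$-transit on $[r,R]$ for the weight $x^{-\beta}$.

\begin{lemma}\label{lcomp}
Let $f$ be a $C^2$ weight on a compact interval $J$ of length $2a$, with $f^{-1/\beta}$ convex and $C_{J,p,f}>|J|/\pi_p$. Then there is a $\lambda$-transit with $\lambda<1$ on a subinterval of $J$. Its zero $x_*$ satisfies $k(x_*)\ne0$ and $L(c/|k(x_*)|)<2a$.
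\end{lemma}

\begin{proof}
The transit $\theta$ is given by Lemma \ref{ltransit}(ii). Let $\phi=f^{-1/\beta}$, so that $k=-c\phi'/\phi$. If $\phi'(x_*)=0$, then $ks(\theta)\le0$ and $\theta'<1$ everywhere, which is impossible because $|J|=2a$.

After a reflection and a translation we may therefore assume that $\phi'(x_*)>0$ and that $x_*$ equals $x_0:=\phi(x_*)/\phi'(x_*)=c/|k(x_*)|$. For $x>0$ the function $x\phi'-\phi$ is nondecreasing, and it vanishes at $x_0$. Hence $(k+c/x)s(\theta)\le0$, and $\theta'<1-\sigma(\theta)/x$ for $x>0$. Where both functions are defined, it follows that $\theta<\bar\theta$ to the right of $x_0$ and $\theta>\bar\theta$ to the left. So the transit starts at a point $\le r$ and ends at a point $>R$.
\end{proof}

To compare $L$ with $2a$ we introduce
\[
S=\frac{x_++x_-}2,\qquad D=\frac{x_+-x_-}2-\theta .
\]
Then $X_\pm=S\pm(D+F)$, and
\begin{equation}\label{SD}
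S'=\frac\sigma2\left(\frac1{X_+}+\frac1{X_-}\right)=\frac{\sigma S}{S^2-(D+F)^2},\qquad D'=-\frac{\sigma(D+F)}{S^2-(D+F)^2}.
\end{equation}
Consequently
\begin{equation}\label{key}
(SD)'=-FS',\qquad D(0)=0,\qquad 2D(a)=L(x_0)-2a .
\end{equation}
As $x_0\to\infty$, \eqref{SD} gives $D=O(x_0^{-2})$ and $S=x_0+z/x_0+O(x_0^{-3})$. Then $S'=\sigma/x_0+\sigma(F^2-z)/x_0^3+O(x_0^{-5})$, and
\begin{equation}\label{expansion}
S(a)D(a)=\frac\Delta{x_0}+\frac1{x_0^3}\int_0^aF\sigma(z-F^2)\,d\theta+O(x_0^{-5}).
\end{equation}

For estimates valid for all $x_0$ we use the variables $\xi=\theta/a$ and $y=F/a$, and we set $\xi_1=\theta_1/a$. For $\theta>0$ we have $\theta\le v$, that is, $w\le s/\theta$. So \eqref{sprime} yields
\begin{equation}\label{ode}
\frac{dy}{d\xi}=1-c+cp(1-w)\ge\mu+\frac{py}\xi,\qquad\mu:=1+\beta-p>0 .
\end{equation}
In particular $y/\xi^p$ increases from $0$ to $1$ on $[\xi_1,1]$.

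\begin{lemma}\label{lNP}
Suppose that $L(x_0)<2a$ for some $x_0>0$. Then there is $\tau\in(0,1]$ such that $2\tau\bar z<a^2$ on $[0,a]$ and $\Delta+N\le P$, where, with $m=1-\tau(1-\xi)$,
\begin{align*}
N&=\int_0^{\theta_1}|F|\sigma\left[\left(1-\frac{2\tau\bar z}{a^2}\right)^{-1/2}-1\right]d\theta,\\
P&=a^3\tau\int_{\xi_1}^1\frac{y(1-y)}{1-\sqrt\tau\,y}\cdot\frac{m(1-\xi)+y^2}{m+\sqrt\tau\,y}\,d\xi .
\end{align*}
\end{lemma}

\begin{proof}
Let $M=r+a$ and $\tau=a^2/M^2$. By \eqref{key}, $SD$ increases on $(0,\theta_1)$, decreases afterwards, and is negative at $a$. So there is $\theta_2\in(\theta_1,a)$ such that $D\ge0$ on $[0,\theta_2]$ and
\begin{equation}\label{balance}
\int_0^{\theta_1}|F|\,S'\,d\theta=\int_{\theta_1}^{\theta_2}F\,S'\,d\theta .
\end{equation}
We have $S(a)=r+L/2<M$, and $SS'\ge\sigma$ by \eqref{SD}. Hence $S^2<M^2-2\bar z$, and
\[
MS'\ge\sigma\,(1-2\tau\bar z/a^2)^{-1/2}\qquad\text{on }(0,a).
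\]

On $(\theta_1,a)$ we have $\sigma<a$, so $(x_-+\theta)'=\sigma/X_-\le\sigma/(r+\sigma)\le a/M$. Integrating from $\theta$ to $a$ gives $S-D=x_-+\theta\ge Mm$. Moreover $0<y<\xi\le m\le1$ there. On $(\theta_1,\theta_2)$, where $D\ge0$, we obtain $X_\pm\ge Mm\pm F>0$, and therefore
\[
MS'\le\frac{\sigma m}{m^2-\tau y^2}=\sigma+\sigma\tau\,\frac{m(1-\xi)+y^2}{m^2-\tau y^2}.
\]
Insert the two bounds in \eqref{balance}, extend the second integral to $(\theta_1,a)$, and subtract $\int_{\theta_1}^aF\sigma$. Since $\sigma=a(\xi-y)$, we get
\[
\Delta+N\le a^3\tau\int_{\xi_1}^1\frac{y(\xi-y)}{m-\sqrt\tau\,y}\cdot\frac{m(1-\xi)+y^2}{m+\sqrt\tau\,y}\,d\xi .
\]
Finally $\frac{\xi-y}{m-\sqrt\tau y}\le\frac{1-y}{1-\sqrt\tau y}$, because this is equivalent to $\tau(1-y)\le1-\sqrt\tau\,y$.
\end{proof}

\begin{lemma}\label{lall}
If $p>1$ and $\beta=\beta_p+1$, then $L(x_0)\ge2a$ for all $x_0>0$.
\end{lemma}

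\begin{proof}
By Lemma \ref{lNP} it is enough to show that $P\le a^3/(4p)<\Delta$.

Since $y/\xi^p$ is increasing, $\int_{\xi_1}^\xi y\le y(\xi)/(p+1)$. Integrating once more gives $\int_{\xi_1}^1(1-\xi)y\,d\xi\le\frac1{p+1}\int_{\xi_1}^1y\,d\xi$. By Lemma \ref{lbeta} we have $\mu=2+\beta_p-p\ge2p/(p+1)$. Using $m\ge y$ and then \eqref{ode}, we obtain
\[
\frac P{a^3}\le\int_{\xi_1}^1y\left(1-\xi+\frac y2\right)d\xi\le\int_{\xi_1}^1y\,\frac{\mu+py}{2p}\,d\xi\le\frac1{2p}\int_0^1y\,dy=\frac1{4p}.
\]

Next, $B=\frac\nu2\Gamma(3\nu)\Gamma(3-3\nu)$ and $a=\nu\Gamma(\nu)\Gamma(1-\nu)$. With $G(x)=\Gamma(1+3x)/\Gamma(1+x)^3$, formula \eqref{Delta} becomes $\Delta=\beta\gamma(p)a^3/p^2$, where
\[
\gamma(p)=\frac{G(\nu)G(1-\nu)}{18}=\frac{(1-3\nu)(2-3\nu)\sin^3\pi\nu}{2\pi^2\nu^2(1-\nu)^2\sin3\pi\nu}.
\]
By the triplication formula, $G(x)$ is a constant multiple of $27^x\Gamma(x+\frac13)\Gamma(x+\frac23)/\Gamma(x+1)^2$. It is log-convex, because $(\log\Gamma)''$ is decreasing. So $\gamma$ is smallest at $p=2$ and increases for $p\ge2$. Moreover
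\[
\gamma(2)=\frac2{\pi^2},\qquad\gamma(4)=\frac{20}{9\pi^2},\qquad\gamma(8)=\frac{520(3\sqrt2-4)}{49\pi^2}>\frac14 .
\]
By Lemma \ref{lbeta}, $\beta/p$ is at least $5/4$ for $p\le4$, at least $9/8$ for $p\le8$, and at least $1$ for all $p$. As $5/(2\pi^2)>1/4$, we get $\beta\gamma(p)/p>1/4$ in every case.
\end{proof}

At $\beta=\beta_p$ the term $\Delta$ vanishes, and $N$ has to be compared with $P$.

\begin{lemma}\label{lcrit}
If $\beta=\beta_p$ and $p=2$ or $p\ge100$, then $L(x_0)\ge2a$ for all $x_0>0$.
\end{lemma}

\begin{proof}
For $p=\beta=2$ and $\lambda=1$, equation \eqref{riccati} reads $(v-1/x)'=1+(v-1/x)^2$. Hence $L=\pi=2a$.

Let $p\ge100$. By Lemma \ref{lNP} it is enough to show that $N>P$. Put $b_j=\frac1{(2j+1)(2j+2)}$.

\emph{Upper bound for $P$.} We have $m+\sqrt\tau y\ge\xi(1+\sqrt\tau y)$. By \eqref{ode}, $y\,d\xi/\xi\le dy/p$ and $1-\xi\le1-y^{\nu}\le\nu\log(1/y)$. Therefore
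\begin{align*}
\frac{pP}{a^3}&\le\tau\int_0^1\frac{(1-y)(y^2+\nu\log(1/y))}{1-\tau y^2}\,dy\\
&=\sum_{j\ge1}\left[b_j+\nu\left(\frac1{(2j-1)^2}-\frac1{(2j)^2}\right)\right]\tau^j .
\end{align*}
The factor multiplying $\nu$ equals $9b_1$ for $j=1$ and is at most $2b_j$ for $j\ge2$. Thus
\begin{equation}\label{Pbound}
\frac{pP}{a^3}\le1.09\,b_1\tau+1.02\sum_{j\ge2}b_j\tau^j .
\end{equation}

\emph{Lower bound for $N$.} In \eqref{series} we have $(j+\nu)(j+1-2\nu)\le j(j+1)$, so that $\beta_p-p\ge\frac12(1-\nu)(1-2\nu)\ge\frac12(1-3\nu)$. Together with Lemma \ref{lbeta} this gives
\[
1+\frac3{2p}\le c\le1+\frac2{p-1}.
\]
Since $\frac d{d\theta}(1-w)^\nu=w^\nu\le1$, we have $1-w\le\theta^p$. Then $0\le\theta-s\le\theta^{p+1}$ by \eqref{sprime}, and
\[
-F\sigma=cs(cs-\theta)\ge c\,\theta^2\left[c-1-(2c-1)\theta^p\right].
\]
Let $\theta_0=\sqrt{1-2\nu}$. From $2z(a)=c\,\theta_0^2\frac{2\pi\nu}{\sin2\pi\nu}$ and $2z\le c\,\theta^2$ we get $2\bar z\ge c(\theta_0^2-\theta^2)$. We integrate over $\theta=\theta_0t$, $0<t<1$, and set $\rho=c\,\theta_0^2/a^2$. For $j\ge1$ this gives
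\[
\int_0^{\theta_1}|F|\sigma\left(\frac{2\bar z}{a^2}\right)^jd\theta\ge c\,\theta_0^3\rho^j\int_0^1\left[c-1-(2c-1)\theta_0^pt^p\right]t^2(1-t^2)^j\,dt .
\]
The mean of $t^p$ with respect to $t^2(1-t^2)^jdt$ decreases with $j$, and equals $\frac{15}{(p+3)(p+5)}$ for $j=1$. Also $(2c-1)\theta_0^p\le(2c-1)/e<0.4$. So the mean of the square bracket is at least $1.5/p-6/p^2\ge1.44/p$.

From $a^{-2}\ge1-\pi^2\nu^2/3$ we obtain $\rho\ge0.994$ and $c\,\theta_0^3/a^3\ge0.98$. We now expand the inverse square root in $N$ and use
\[
4^{-j}\binom{2j}j\int_0^1t^2(1-t^2)^j\,dt=\frac1{(2j+1)(2j+3)} .
\]
The result is
\begin{equation}\label{Nbound}
\frac{pN}{a^3}\ge\sum_{j\ge1}l_jb_j\tau^j,\qquad l_j=1.4\cdot(0.994)^j\,\frac{2j+2}{2j+3}.
\end{equation}

\emph{Comparison.} We have $l_1>1.11$. The sequence $l_j$ is log-concave and $l_2,l_{20}>1.18$, so $l_j>1.18$ for $2\le j\le20$. Furthermore $\sum_{j>20}b_j\le\frac1{84}$ and $\sum_{j\ge2}b_j=\log2-\frac7{12}$, whence $\sum_{j=2}^{20}b_j>0.097$. By \eqref{Pbound} and \eqref{Nbound},
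\[
\frac{p(N-P)}{a^3}\ge\tau^{20}\left(0.16\cdot0.097-\frac{1.02}{84}\right)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm(b)}]
The constant $C_{J,p,f}$ is continuous under uniform convergence of positive weights. Mollifying $f^{-1/\beta}$, we may therefore assume that $f$ is smooth. By scaling we may assume $|J|=2a$. The claim now follows from Lemmas \ref{lcomp}, \ref{lall} and \ref{lcrit}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm(c)}]
Here $\Delta>0$. By \eqref{expansion} there is $\kappa=\kappa(p,\beta)>0$ such that $L(x_0)>2a$ for $x_0\ge c/\kappa$. Scale so that $|J|=2a$, and suppose that the inequality fails. Lemma \ref{lcomp} gives a transit with $\lambda<1$ at whose zero $|k(x_*)|>\kappa$.

We have $k'\le\varepsilon/(4a^2(p-1))$ and $|s|\le1$, and $s(\theta(x))$ has the sign of $x-x_*$. Hence
\[
\theta'<b+k(x_*)s(\theta),\qquad b=1+\frac\varepsilon{2a(p-1)} .
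\]
The transit reaches each level for the first time with $\theta'\ge0$, so $b+k(x_*)s>0$ on $[-a,a]$. Pairing $\theta$ with $-\theta$ as in \cite[Lemma 2.2]{FNT}, we find
\[
2a\ge\int_{-a}^a\frac{d\theta}{b+k(x_*)s}=\int_0^a\frac{2b\,d\theta}{b^2-k(x_*)^2s^2}\ge\frac{2a}b+\frac{2\kappa^2B}{b^3}.
\]
This is false if $\varepsilon$ is small in terms of $p$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm(d)}]
Let $\beta=\beta_p$ and $\eta=p-1$. We show that $H=\int_0^aF\sigma(z-F^2)\,d\theta$ is negative for small $\eta$. For large $x_0$ we then have $r>0$ and, by \eqref{expansion}, $L(x_0)<2a$. By Lemma \ref{ltransit}(i), \eqref{PW} fails on $[r,R]$.

As $\eta\to0$ we have $\eta a\to1$. Up to $O(\eta^2)$, the first term of the series \eqref{beta} is $-\frac12+\frac74\eta$ and the others add up to $-\frac12\eta$. So $\beta=\frac12+\frac94\eta+O(\eta^2)$. Integrating \eqref{sprime} from $\theta$ to $a$, we can write
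\[
\sigma=a\beta(1-\xi-g),\qquad g=\frac p{\eta a}\int_v^\infty\frac{dt}{(1+t^p)^2}\in[0,1].
\]
For fixed $v$ we have $g\to1/(1+v)$. Since $1+v^p\ge(1+v)/2$, we also have, uniformly in $\eta\le1$,
\[
g\le\frac{C}{1+v},\qquad w\le\frac2{1+v},\qquad\theta\le2\log(1+v).
\]
As $d\xi=w\,dv/a$, it follows that $\int_0^1\xi g\,d\xi=O(\eta^2)$. Dominated convergence gives
\[
\frac1\eta\int_0^1\left[(1-g)^4-1\right]d\xi\longrightarrow\int_0^1\frac{(1-t)^4-1}t\,dt=-\frac{25}{12}.
\]

Because $\Delta=0$, adding a constant to $z$ does not change $H$. We may thus replace $z$ by $a^2\beta\big(\xi-\xi^2/2+\int_\xi^1g\big)$, where the last term contributes $O(\eta^2)$ to $H/a^5$. Put
\[
Q(\xi,h)=h(\xi-\beta h)\left[\beta(\xi-\xi^2/2)-(\xi-\beta h)^2\right].
\]
Since $Q(0,h)=\beta^3h^4$, we have
\[
Q(\xi,1-\xi-g)=Q(\xi,1-\xi)+\beta^3\left[(1-g)^4-1\right]+O(\xi g).
\]
A direct integration gives $\int_0^1Q(\xi,1-\xi)\,d\xi=(2\beta-1)(12\beta^2-7\beta+6)/120$. Therefore
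\[
\frac H{a^5\beta}=\int_0^1Q(\xi,1-\xi-g)\,d\xi+O(\eta^2)=\left(\frac{33}{160}-\frac{25}{96}\right)\eta+o(\eta)=-\frac{13}{240}\eta+o(\eta).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secnd}

We use the slicing method of \cite{PW} in the form of the localization lemma of Lov\'asz and Simonovits \cite[Lemma 2.5]{LS}: \emph{if $G_+$ and $G_-$ are lower semicontinuous integrable functions on $\R^n$ with positive integrals, then there are points $P_0,P_1\in\R^n$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that}
\[
\int_0^1G_\pm\big((1-\zeta)P_0+\zeta P_1\big)\,\ell(\zeta)^{n-1}\,d\zeta>0 .
\]

Let $\zeta\mapsto x(\zeta)$, $\zeta\in J$, be a compact segment in $\Omega$ parametrized by arc length, and let $\ell$ be a positive affine function on $J$. We call $f(\zeta)=\ell(\zeta)^{n-1}\omega(x(\zeta))$ a \emph{needle weight} of $\omega$. It extends to a needle weight on a slightly larger interval.

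\begin{lemma}\label{lneedle}
A weight $\omega$ belongs to $\PW_p(\Omega)$ if and only if $C_{J,p,f}\le|J|/\pi_p$ for all its needle weights $f$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Let $\omega\in\PW_p(\Omega)$, and let $\mathbf e$ be the direction of the segment. We apply \eqref{PW} to functions of $\zeta$ on the truncated cones
\[
K_\delta=\{x(\zeta)+x':\ \zeta\in J,\ x'\perp\mathbf e,\ |x'|\le\delta\ell(\zeta)\}.
\]
As $\delta\to0$, we have $d(K_\delta)\to|J|$, and the integrals of $\delta^{1-n}\omega$ over the cross sections converge uniformly to a constant multiple of $f$. Hence $C_{J,p,f}\le|J|/\pi_p$.

Conversely, suppose that \eqref{PW} fails on some $K\subset\Omega$, and let $C=d(K)/\pi_p$. By density there is $u\in C^1(\R^n)$ such that the functions
\[
g=(|u|^p-C^p|Du|^p)\,\omega,\qquad h=|u|^{p-2}u\,\omega
\]
satisfy $\int_Kg>0$ and $\int_Kh=0$. Let $T=\max_K|u|$. Define $G_\pm$ as $g\pm pTh$ in the interior of $K$, as $\min\{0,g\pm pTh\}$ on $\partial K$, and as $0$ elsewhere. These functions are lower semicontinuous and have positive integrals.

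Apply the localization lemma and keep only the part of the segment that lies in the interior of $K$. Along it, $\int g\,\ell^{n-1}>pT\left|\int h\,\ell^{n-1}\right|$. After adding a small constant to $\ell$, we may assume that $\ell>0$ up to the endpoints. For $|t|\le T$, convexity gives
\[
\int|u-t|^p\omega\,\ell^{n-1}\ge\int|u|^p\omega\,\ell^{n-1}-pT\left|\int h\,\ell^{n-1}\right|>C^p\int|Du|^p\omega\,\ell^{n-1}.
\]
The left-hand side attains its minimum over $t\in\R$ in $[-T,T]$. So $u$ is not constant on the segment, which is therefore not a point. The corresponding needle weight satisfies $C_{J,p,f}>C\ge|J|/\pi_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\beta>0$ let $\alpha=n-1+\beta$, and let $\phi$ be the restriction of $\omega^{-1/\alpha}$ to a segment. The needle weights on this segment satisfy
\begin{equation}\label{persp}
f^{-1/\beta}=\ell\,(\phi/\ell)^{\alpha/\beta}.
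\end{equation}

(a) Take $\beta=\beta_p$, and let $\ell$ be the affine function that agrees with $\phi$ at the endpoints. By Lemma \ref{lneedle} and Proposition \ref{oned}(a), the function \eqref{persp} is convex. It equals $\ell$ at the endpoints, so it is at most $\ell$ in between. This means $\phi\le\ell$. Since the segment is arbitrary, $\omega^{-1/\alpha_p}$ is convex.

(b) As $\alpha/\beta\ge1$, the right-hand side of \eqref{persp} is a convex function of $(\phi,\ell)\in(0,\infty)^2$, increasing in $\phi$. So if $\omega^{-1/\alpha}$ is convex, then $f^{-1/\beta}$ is convex for every needle weight. Both sufficiency statements now follow from Proposition \ref{oned}(b) and Lemma \ref{lneedle}. The remaining implication is (a).

(c) As in (b), $f^{-1/\beta}$ is convex for every needle weight, where $\beta=\alpha-n+1>\beta_p$. Since $\log\ell$ is concave, $(\log f)''\le|D^2\log\omega|$. In a sufficiently small ball around the given point, all needle weights therefore satisfy $|J|^2(\log f)''\le\varepsilon(p,\beta)$. We conclude by Proposition \ref{oned}(c) and Lemma \ref{lneedle}.

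(d) On the positive $x_1$-axis, the choice $\ell=x_1$ turns $x_1^{-\alpha_p}$ into the needle weight $x_1^{-\beta_p}$. The claim follows from Proposition \ref{oned}(d) and Lemma \ref{lneedle}.
\end{proof}

\end{document}
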